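# A Random Matrix Analysis of $\alpha$-Dropout at All Dropout Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This article considers the ridge classifier with $\alpha$-Dropout of Seddik, Couillet and Tamaazousti, trained on $n$ samples of dimension $p\asymp n$ whose entries are kept with probability $\varepsilon$. Their Gaussian approximation of the decision function is asymptotic and concerns a fixed $\varepsilon$. We prove a non-asymptotic approximation that is uniform over $\varepsilon\in(0,1]$. When $\alpha=0$, or when the class mean has a bounded component along the constant vector, its error is $(np\varepsilon)^{-1/4}$ up to a logarithm, and this exponent is optimal. The usual random matrix formula is recovered when $n\varepsilon\to\infty$. For bounded $n\varepsilon$, that formula can predict a test error near $0$ while the true error is near $1$.

## 1. Introduction

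Constant imputation of missing values and Dropout (Srivastava et al., 2014) act on a data matrix in the same way: each entry is either kept or overwritten. Seddik et al. (2020) analyzed a ridge classifier trained on a two-class mixture in which the overwritten entries equal $\alpha$. Their main result, Theorem 3.3, is a Gaussian limit for the test score when the keep probability $\varepsilon$ is fixed and the class mean $\mu$ has bounded norm.

Later works treat masked kernel matrices (Couillet et al., 2021), logistic regression on imputed data (Verchand & Montanari, 2024), and ridge regression with data augmentation, with error bounds (Morisset et al., 2026). Precise resolvent estimates are known when quadratic forms in the samples concentrate (Ma & Misiakiewicz, 2026). This concentration fails when each sample retains a bounded number of entries. For vanishing observation rates, Even (2026) locates clustering thresholds up to logarithms, without computing an exact error. For the related case of heavy-tailed entries, Takanami et al. (2026) predict errors by the non-rigorous replica method.

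We obtain the test error from a single formula covering dense masks, masks with $n\varepsilon\asymp1$, and masks that erase most samples entirely. It allows unbalanced classes and $\|\mu\|^2$ as large as $\varepsilon^{-1/2}$, and it comes with a nearly optimal error bound (Theorem 3.3 and Proposition 4.1). We also determine when it reduces to a closed form (Theorem 3.5 and Proposition 4.2), and revisit the choice of $\alpha$ (Corollary 3.6).

Several tools are borrowed. Distributional equations for sparse resolvents appear in Rogers et al. (2008) and in Bordenave & Lelarge (2010), whose analytic continuation argument we also use. Rank bounds for the diagonal of a resolvent appear in Bordenave et al. (2011). Our stability estimate combines monotonicity with a conservation law, following ideas of Crandall & Tartar (1980) and Salez (2013). Section A.5 uses a second moment form of fluctuation averaging (Erdős et al., 2013).

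*Notation:* $\odot$ is the entrywise product, $Q$ the standard Gaussian tail function, and $\mathcal W$ the Wasserstein-1 distance. We set $\ell(x)=x\log(2+1/x)$. The constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $K$ of Assumption 3.1.

## 2. Model and Problem Statement

Let $y\in\{\pm1\}^n$ be the labels and $\mu\in\mathbb R^p$. Let $Z$ and $B$ be independent $p\times n$ matrices with i.i.d. $\mathcal N(0,1)$ and $\mathrm{Ber}(\varepsilon)$ entries, respectively. As in Seddik et al. (2020), the masked and the standardized features are

$$\tilde X=B\odot(Z+\mu y^\top)+\alpha(1_p1_n^\top-B),\qquad X=\frac{\tilde XP}{\sigma\sqrt\varepsilon},$$

where $P=I_n-\frac1n1_n1_n^\top$ and $\sigma^2=1+\alpha^2(1-\varepsilon)$. For $\gamma>0$, the decision function is

$$g(x)=x^\top w,\qquad w=\frac1n\Big(\frac1nXX^\top+\gamma I_p\Big)^{-1}Xy .$$

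A test sample $x\sim\mathcal N(y_0\mu,I_p)$ with label $y_0$ is not masked. Given the training set, $y_0g(x)\sim\mathcal N(\mu^\top w,\|w\|^2)$. The test error in either class is therefore

$$\mathrm{Err}=Q(\mu^\top w/\|w\|),$$

with $\mathrm{Err}=1/2$ if $w=0$. The problem is to replace these random parameters by deterministic ones.

To separate signal from noise, put $c=p/n$, $\bar y=\frac1n\sum_iy_i$, and

$$\beta=\sqrt{1-\bar y^2},\quad \lambda=\gamma n\varepsilon\sigma^2,\quad a=\frac{\beta^2\varepsilon}{\sigma^2},\quad u=\frac{Py}{\beta\sqrt n},\quad m=\sqrt{\frac a\gamma}\,\mu .$$

Here $\|u\|=1$, and $\lambda$ is the ridge penalty in the units of $\tilde X$. With $W=(\tilde X-\mathbb E\tilde X)/\sqrt\lambda$, $A=WP$ and $Y=\tilde XP/\sqrt\lambda=A+mu^\top$, we have

$$w=\frac{\beta}{\sqrt\gamma}\,w_0,\qquad w_0=(I_p+YY^\top)^{-1}Yu. \tag{1}$$

The analysis thus concerns the matrices

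$$G=(I_p+AA^\top)^{-1},\qquad H=(I_n+A^\top A)^{-1},\qquad F=GA=AH .$$

## 3. Main Results

We first approximate three bilinear forms of these matrices, and then deduce the performance of the classifier.

### 3.1. Deterministic Equivalents

**Assumption 3.1** (Growth rate). *We have $n\ge4$ and, for some $K\ge2$:*

1. *$1/K\le p/n\le K$, and each class has at least $n/K$ samples;*
2. *$|\alpha|\le K$, $\|\mu\|_\infty\le K$ and $\sqrt\varepsilon\,\|\mu\|^2\le K$;*
3. *$\lambda\ge(1+n\varepsilon)/K$.*

There is no lower bound on $\varepsilon$. Item 3 allows any fixed $\gamma>0$ when $n\varepsilon$ is bounded below. For smaller $\varepsilon$, it keeps the unstandardized penalty away from zero.

Our errors are measured by

$$\eta=(np\varepsilon)^{-1/4}+\mathbf 1_{\alpha\ne0}\,\frac{\varepsilon^{1/4}\,|1_p^\top\mu|}{\sqrt{p(1+n\varepsilon)}} .$$

The second term is of the order of the first, or smaller, if $|1_p^\top\mu|\lesssim\sqrt p$. This includes the case $\|\mu\|\lesssim1$. In general it is at most $\sqrt K\,|\cos(\mu,1_p)|/\sqrt{1+n\varepsilon}$. Hence $\eta\to0$ if $np\varepsilon\to\infty$ and any one of the following holds: $\alpha=0$, $n\varepsilon\to\infty$, or $\cos(\mu,1_p)\to0$.

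For $t\in\mathbb R$, define $\xi(t)\in\mathbb R^n$ by

$$\xi_i(t)=\frac{b_i(z_i+y_it-\alpha)-\varepsilon(y_it-\alpha)}{\sqrt\lambda},$$

with independent $b_i\sim\mathrm{Ber}(\varepsilon)$ and $z_i\sim\mathcal N(0,1)$. Row $j$ of $W$ has the law of $\xi(\mu_j)$.

For a law $\pi'$ on $[0,1]$, let $\mathcal T_k\pi'$ be the law of $(1+\sum_{i=1}^k\xi_i^2h_i)^{-1}$. Here the $\xi_i$ are copies of $\xi_1(0)$, the $h_i$ have law $\pi'$, and all are independent. By Lemma A.4, the equation

$$\pi=\mathcal T_p\mathcal T_n\pi \tag{2}$$

has a unique solution, which is the limit of the iteration started at the point mass at $1$. Let $\bar h$ be its mean. With i.i.d. $h_i\sim\pi$ independent of $\xi(t)$, define

$$q(t)=\mathbb E\,\frac1{1+\sum_ih_i\xi_i(t)^2},\qquad \varphi(t)=\mathbb E\,\frac{\sum_iu_ih_i\xi_i(t)}{1+\sum_ih_i\xi_i(t)^2}.$$

**Proposition 3.2.** *Under Assumption 3.1, if $\eta\le1$, then $\mathbb E|u^\top Hu-\bar h|\le C\eta/\gamma$ and*

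$$\mathbb E\Big|\mu^\top Gm-\sum_j\mu_jm_jq(\mu_j)\Big|+\mathbb E\Big|\mu^\top Fu-\sum_j\mu_j\varphi(\mu_j)\Big|\le\frac{C\eta}{\sqrt\gamma}.$$

Two effects are absent when $\varepsilon$ is fixed. The diagonal of $H$ stays random, with approximate law $\pi$. Moreover, the centered matrix $W$ carries information on the labels, which $\varphi$ records.

### 3.2. Generalization Performance at All Dropout Rates

Let $\bar D=1+\bar h\sum_jm_j^2q(\mu_j)$, and set

$$M=\frac{\beta}{\sqrt\gamma\,\bar D}\sum_j\mu_j\big(\bar h\,m_jq(\mu_j)+\varphi(\mu_j)\big),\qquad \nu=\beta^2\,\frac{\partial}{\partial\gamma}\Big(\frac{\bar h}{\bar D}\Big).$$

The derivative is taken with $n,p,y,\mu,\alpha,\varepsilon$ fixed.

**Theorem 3.3** (Uniform Gaussian approximation of $g(x)$). *Under Assumption 3.1, for every $\varepsilon\in(0,1]$, we have $\nu>0$ and*

$$\mathbb E\,\sup_{t\in\mathbb R}\Big|\mathbb P\big(y_0g(x)>t\mid X\big)-Q\Big(\frac{t-M}{\sqrt\nu}\Big)\Big|\le C\,\ell(\eta).$$

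Taking $t=0$ gives the test error.

**Corollary 3.4** (Generalization performance). *Under Assumption 3.1,*

$$\mathbb E\,\big|\mathrm{Err}-Q(M/\sqrt\nu)\big|\le C\,\ell(\eta).$$

In the regime of Seddik et al. (2020), the bound has order $n^{-1/2}\log n$. For ordinary Dropout ($\alpha=0$), it vanishes as soon as the expected number $np\varepsilon$ of entries kept in the whole training set diverges, however slowly.

### 3.3. Closed Form and Choice of $\alpha$

Let $\kappa$ be the positive solution of $\kappa=\gamma+c\kappa/(1+\kappa)$. Put $s(t)=1+(1-\varepsilon)(t^2-2\alpha\bar yt)/\sigma^2$, which is positive, and

$$S_1=\sum_j\frac{\mu_j^2}{\kappa+s(\mu_j)},\quad S_2=\sum_j\frac{\mu_j^2}{(\kappa+s(\mu_j))^2},\quad S_3=S_1-\kappa S_2\ge0 .$$

**Theorem 3.5** (Closed form). *Theorem 3.3 and Corollary 3.4 hold with the bound $C(\ell(\eta)+\ell(1/\lambda))$ when $M,\nu$ are replaced by*

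$$M_*=\frac{\beta\sqrt a\,S_1}{1+aS_1},\qquad \nu_*=\frac{\beta^2}{(1+aS_1)^2}\Big(aS_2+\frac{c\,(1+aS_3)}{(1+\kappa)^2-c}\Big).$$

*This bound tends to zero whenever $n\varepsilon\to\infty$.*

For balanced classes and fixed $\varepsilon$, $M_*$ agrees asymptotically with the mean found by Seddik et al. (2020). The formula for $\nu_*$ corrects their printed variance. That expression contains a negative term of order $1/\gamma$ and is otherwise of order $1/\gamma^2$, so it is negative for large $\gamma$.

**Corollary 3.6** (Joint choice of $\alpha$ and $\gamma$). *If $\mu\ne0$ and $\alpha\bar y=0$, then*

$$\sup_{\gamma>0}\frac{M_*^2}{\nu_*}=\frac{\|\mu\|^4}{\|\mu\|^2+c\,(1+\alpha^2(1-\varepsilon))/(\beta^2\varepsilon)} .$$

*For balanced classes and $\varepsilon<1$, the unique best value of $\alpha$ is therefore $0$.*

Thus, for balanced classes, the advantage of $\alpha\neq0$ that Seddik et al. (2020) observed at a small fixed $\gamma$ disappears once $\gamma$ is tuned.

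Balance matters here. Take $\bar y=0.96$, $\varepsilon=1/2$, $c=1/10$ and $\mu=(3.84,0,\dots,0)$. For $\alpha=0$, the quantity $\|\mu\|^4\nu_*/M_*^2-\|\mu\|^2$ exceeds $2.5$ for every $\gamma$. For $\alpha=4$, it tends to a value below $1.2$ as $\gamma\to0$.

## 4. Examples

### 4.1. Optimality of the Error Bound

The condition $np\varepsilon\to\infty$ is necessary for a Gaussian approximation. Indeed, for $\varepsilon\le1/2$, all entries are dropped with probability at least $4^{-np\varepsilon}$, and then $g\equiv0$. The exponent $1/4$ cannot be improved either, whichever deterministic formula is used.

**Proposition 4.1.** *There are absolute constants $c_0,N_0>0$ with the following property. Let $p=n$ be even and $np\varepsilon\ge N_0$. Then some instance with $\alpha=0$ satisfies Assumption 3.1 with $K=2$ and*

$$\inf_{e\in\mathbb R}\mathbb E|\mathrm{Err}-e|\ge c_0(np\varepsilon)^{-1/4}.$$

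### 4.2. Failure of the Closed Form

Take balanced classes and fixed $\alpha,\gamma$. Let $n\to\infty$, with $p/n$ tending to a positive limit and $n\varepsilon\to\Lambda\in(0,\infty)$. Let $\mu$ have $\lfloor\varsigma/\sqrt\varepsilon\rfloor$ entries equal to $t$, as many equal to $-t$, and zeros elsewhere. Then $\eta\to0$, so Corollary 3.4 applies.

**Proposition 4.2.**

1. *For all $\alpha\in\mathbb R$, all $\gamma,\Lambda,\varsigma>0$, and all $t$ outside a discrete set, $\limsup\mathbb E|\mathrm{Err}-Q(M_*/\sqrt{\nu_*})|>0$.*
2. *For every $\delta>0$, there are $\alpha,\gamma,\Lambda,\varsigma,t$ such that $\mathbb P(\mathrm{Err}\ge1-\delta)\to1$, although $Q(M_*/\sqrt{\nu_*})\le\delta$ for all large $n$.*

At fixed $\gamma$, the condition $n\varepsilon\to\infty$ in Theorem 3.5 is therefore sharp.

## 5. Conclusion and Discussion

The performance of $\alpha$-Dropout has two thresholds. The closed form requires a diverging number of retained entries per feature. The formula based on (2) requires only a diverging number in total, and between the two thresholds the predictions can be opposite.

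Two questions remain open. The upper and lower bounds differ by a logarithm. Also, $\eta$ need not vanish when, simultaneously, $\alpha\ne0$, $n\varepsilon$ stays bounded, and $\mu$ keeps a non-vanishing correlation with $1_p$.

## A. Proofs

Put $\tau=1/\gamma=n\,\mathbb E\xi_1(0)^2$ and $\eta_0=(np\varepsilon)^{-1/4}$. We assume $\eta\le1$, since the error bounds of the theorems are trivial otherwise. The symbol $O_1(x)$ denotes a random variable whose expected absolute value is $O(x)$. Assumption 3.1 gives

$$\tau\lesssim1,\quad \frac1\lambda\lesssim1,\quad \frac\varepsilon\lambda\asymp\frac\tau n,\quad \frac{1+\|\mu\|}{\sqrt n}+(n\lambda)^{-1/4}\lesssim\eta_0,$$

$$m_j^2\lesssim\varepsilon,\qquad \|m\|^2\lesssim\tau\sqrt\varepsilon,\qquad \sum_j|\mu_jm_j|\lesssim\sqrt\tau .$$

We use these bounds without further mention.

### A.1. Preliminary Lemmas

Write $\xi(t)=\xi(0)+t\delta$, where $\delta_i=y_i(b_i-\varepsilon)/\sqrt\lambda$. Conditioning on $b_i$ gives

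$$\mathbb E(|\xi_i(0)|+|\delta_i|)^k\lesssim\varepsilon\lambda^{-k/2}\qquad(2\le k\le7). \tag{3}$$

**Lemma A.1** (Moments). *Let $\xi=\xi(t)$ with $|t|\le K$. For a deterministic vector $r$ and a deterministic symmetric matrix $T$ with $\|T\|\le1$:*

- *(a) $\mathbb E\big[(1+\|\xi\|^2+\|\delta\|^2)((\xi^\top r)^2+(\delta^\top r)^2)\big]\lesssim\tau\|r\|^2/n$;*
- *(b) $\mathbb E(\xi^\top r)^4\lesssim\tau\|r\|^4/(n\lambda)$;*
- *(c) $\mathbb E(\sum_{i\ne k}T_{ik}\xi_i\xi_k)^2\lesssim\tau^2/n$ and $\mathrm{Var}(\xi^\top T\xi)\lesssim\tau/\lambda$;*
- *(d) $\mathbb E\|\xi\|^4\lesssim\tau^2+\tau/\lambda\lesssim\min(1,n\tau^2\eta_0^2)$.*

*Proof.* Expand the products. The pairs $(\xi_i,\delta_i)$ are independent and centered, so any term in which some index occurs once vanishes. By (3), second moments are $O(\tau/n)$ and fourth moments are $O(\tau/(n\lambda))$. Now use $\tau/n\lesssim1/\lambda$ and $\|T\|_F^2\le n$. The last inequality follows from $\tau/\lambda\asymp\tau^2/(n\varepsilon)\asymp n\tau^2\eta_0^4$. ∎

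**Lemma A.2** (Random labels). *Permute $y$ uniformly at random and put $\tilde y=y-\bar y1_n$. Then $\tilde y_i^2=\beta^2-2\bar y\tilde y_i$. For deterministic $r$ and $T$,*

$$\mathbb E(r^\top\tilde y)^2\lesssim\|r\|^2,\qquad \mathbb E\Big(\sum_{i\ne k}T_{ik}\tilde y_i\tilde y_k\Big)^2\lesssim\|T\|_F^2 .$$

*Proof.* The identity follows from $y_i^2=1$. Exchangeability and $\sum_i\tilde y_i=0$ show, by averaging over the last index, that $\mathbb E\tilde y_1\tilde y_2$ and $\mathbb E\tilde y_1^2\tilde y_2\tilde y_3$ are $O(1/n)$. They also give $\mathbb E\tilde y_1\tilde y_2\tilde y_3\tilde y_4=-\frac3{n-3}\mathbb E\tilde y_1^2\tilde y_2\tilde y_3=O(n^{-2})$. Expand the squares and apply Cauchy–Schwarz. ∎

**Lemma A.3** (Differentiation). *Let $f$ be holomorphic with $|f|\lesssim1$ on $|\theta-1|<1$. If $|f|\lesssim x$ on $[1/2,3/2]$, then $|f'(1)|\lesssim\ell(x)$.*

*Proof.* The Taylor polynomial of degree $k$ at $1$ is $O(x+2^{-k})$ on that interval. Bernstein's inequality for polynomials bounds its derivative at the midpoint by $O(k(x+2^{-k}))$. Take $k=\lceil\log_2(2+1/x)\rceil$. ∎

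**Deleting a row.** The matrix

$$J=\begin{pmatrix}I&-A\\A^\top&I\end{pmatrix}\quad\text{has inverse}\quad J^{-1}=\begin{pmatrix}G&F\\-F^\top&H\end{pmatrix},$$

and $\|J^{-1}\|\le1$ because $J-I$ is antisymmetric. For $v\in\mathbb R^p$ and $v'\perp1_n$, let $(f,r)=J^{-1}(v,v')$. Then $f=v+Ar$ and $r=v'-A^\top f\perp1_n$.

Put $\tilde H=PHP=H-\frac1n1_n1_n^\top$. Let $W_j$ be row $j$ of $W$, written as a column. The superscript $(j)$ indicates deletion of $W_j$ and $v_j$. Elimination gives

$$f_j=\frac{v_j+W_j^\top r^{(j)}}{1+W_j^\top\tilde H^{(j)}W_j},\qquad r=r^{(j)}-f_j\tilde H^{(j)}W_j,\qquad \tilde H=\tilde H^{(j)}-\frac{\tilde H^{(j)}W_jW_j^\top\tilde H^{(j)}}{1+W_j^\top\tilde H^{(j)}W_j}. \tag{4}$$

### A.2. The Fixed Point Equation

Replacing $\gamma$ by $\gamma/\theta$ multiplies each $\xi_i(t)^2$ and each $m_j^2$ by $\theta$. Let $\bar R(\theta)$ be the resulting value of $\bar h/\bar D$. Then $\nu=-\beta^2\tau\bar R'(1)$.

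**Lemma A.4.** *Equation (2) has a unique solution for every $\theta>0$. The functions $\bar h$, $q(t)$ and $\bar R$ extend holomorphically to $\mathrm{Re}\,\theta>0$. If also $|\theta|\le2$, then*

$$|1-\bar h|\lesssim\tau,\qquad|\bar R-\bar h|\le2\|m\|^2 .$$

*These claims also hold when every $\xi_i(t)^2$ is replaced by its mean. Finally, $-\bar R'(1)\asymp\tau$, and hence $\nu\asymp\tau^2$.*

*Proof.* The map $\mathcal T_k$ is continuous and reverses stochastic order. Hence the iterates of $\mathcal T_p\mathcal T_n$ from the point masses at $0$ and $1$ converge monotonically to the smallest and the largest solution.

Realize these iterates on finite trees, with weights common to all $\theta$. Let $\psi=\arg\theta\in[0,\pi/2)$; negative arguments follow by conjugation. Suppose the $x_i$ lie in the closed sector of arguments $[-\psi,0]$ and $|x_i|\le1$. Then the same holds for

$$x_+=\Big(1+\theta\sum_i\xi_i^2x_i\Big)^{-1},$$

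and $|1-x_+|\le|\theta|\sum_i\xi_i^2$. By Vitali's theorem, the means of the iterates converge to holomorphic functions, as do the corresponding approximations of $q(t)$.

For small $\theta>0$, $\mathcal T_p\mathcal T_n$ is a $\mathcal W$-contraction. The two extreme solutions thus have equal means for small $\theta$, and so for all $\theta>0$. Being stochastically ordered, they coincide.

The sector property gives $\mathrm{Re}(\theta\bar hq(t))\ge0$, so $|\bar D|\ge1$. The two displayed bounds follow. So far we have used only that the weights are independent and nonnegative, with the given means. Cauchy's estimate gives $|\bar R'(1)|\lesssim\tau$.

For real $\theta$, start the iteration from $1$. By induction, every iterate $x$ is nonincreasing in $\theta$ and satisfies $(\theta x)'\ge x^2$. To see the second property, write $\theta x_+=(1/\theta+\sum_i\xi_i^2x_i)^{-1}$. The same formula shows that $\theta q(t)$ is nondecreasing. Since $1/\bar R=1/\bar h+\sum_jm_j^2\,\theta q(\mu_j)$, we obtain $-\bar R'(1)\ge-\bar h'(1)/\bar D^2$.

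For an iterate with $p$ terms, at $\theta=1$,

$$-\mathbb Ex_+'\ge p\,\mathbb E[\xi_1^2x_1^2x_+^2]\ge p\,\mathbb E\frac{\xi_1^2}{(1+\xi_1^2)^2}\;\mathbb Ex_1^2\;\mathbb E\Big(1+\sum_{i\ge2}\xi_i^2\Big)^{-2}.$$

The last two factors are $\gtrsim1$ by Jensen's inequality. Also, $1\le\lambda\xi_1^2\le4$ with probability $\gtrsim\varepsilon$. The product is therefore $\gtrsim p\varepsilon/\lambda\asymp\tau$. Derivatives pass to the limit by locally uniform convergence, and $\bar D\lesssim1$. This proof does not use $\eta\le1$. ∎

### A.3. The Model without Signal

The subscript $0$ on a matrix indicates that it is built from the same $B$ and $Z$ with $\mu=0$. Let $\mathcal L(T)$ be the empirical law of the diagonal entries of $T$.

**Lemma A.5.** *$\mathcal W(\mathcal L(\tilde H_0),\pi)=O_1(\eta_0)$ and $\frac1n\mathrm{Tr}\,H_0=\bar h+O_1(\tau\eta_0)$.*

*Proof.* We first study $\hat H=(I+W_0^\top W_0)^{-1}$ and $\hat G=(I+W_0W_0^\top)^{-1}$. Let $\hat\pi$ and $\hat\chi$ be the laws of $\hat H_{11}$ and $\hat G_{11}$. The entries of $W_0$ are i.i.d., so each estimate below also holds with rows and columns exchanged.

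**Concentration of the diagonal.** Deleting a row changes $\hat H$ by a matrix of rank at most one and norm at most $1$. Its diagonal thus changes by at most $1$ in $\ell^1$ norm. By the Efron–Stein inequality, the trace of such a resolvent has variance $O(n)$.

We have $\hat H_{11}=(1+\xi^\top T\xi)^{-1}$, where $\xi$ is the first column of $W_0$ and $T$ is $\hat G$ computed without it. Lemma A.1(c) gives

$$\mathrm{Var}\,\hat H_{11}\lesssim\tau/\lambda+(\tau/n)^2n\lesssim1/\lambda .$$

Let $\omega=(n\lambda)^{-1/4}$, and let $\Xi$ be the distribution function of $\mathcal L(\hat H)$ convolved with the uniform law on $[0,\omega]$. Deleting a row changes $\Xi$ by at most $1/n$ in $L^1$ and by at most $1/(n\omega)$ in $L^\infty$. Efron–Stein gives $\int\mathrm{Var}\,\Xi(x)\,dx\lesssim1/(n\omega)$.

On the interval $|x-\mathbb E\hat H_{11}|\le1/(\lambda\omega)$, Cauchy–Schwarz bounds $\int\mathbb E|\Xi-\mathbb E\Xi|$ by $O((n\lambda\omega^2)^{-1/2})=O(\omega)$. The integral over the complement is at most

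$$2\omega+2\,\mathbb E\Big(|\hat H_{11}-\mathbb E\hat H_{11}|-\frac1{\lambda\omega}\Big)_+\le2\omega+2\lambda\omega\,\mathrm{Var}\,\hat H_{11}\lesssim\omega .$$

The convolution moves each law by at most $\omega$. Hence

$$\mathcal W(\mathcal L(\hat H),\hat\pi)=O_1(\eta_0). \tag{5}$$

**An approximate equation.** Write $\hat G_{11}=(1+\xi^\top\hat H^{(1)}\xi)^{-1}$, where $\xi$ is now the first row. Removing the off-diagonal terms costs $O_1(\tau/\sqrt n)$.

Next replace the diagonal of $\hat H^{(1)}$ by an independent i.i.d. sample from $\hat\pi$, matching order statistics. The ordering does not affect the resulting law, because $\xi$ is exchangeable and independent of both lists. The empirical law of the sample is within $O_1(n^{-1/2})$ of $\hat\pi$. By (5), the replacement costs $O_1(\tau\eta_0)$. Thus

$$\mathcal W(\hat\chi,\mathcal T_n\hat\pi)+\mathcal W(\hat\pi,\mathcal T_p\hat\chi)\lesssim\tau\eta_0. \tag{6}$$

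**Stability.** Let $\chi=\mathcal T_n\pi$, and write $\langle\cdot\rangle$ for the mean of a law. For laws $\pi_1,\pi_2$ on $[0,1]$, define

$$e(\pi_1,\pi_2)=\int_0^1\big(\pi_1((x,1])-\pi_2((x,1])\big)_+dx,\qquad \Gamma(\pi_1,\pi_2)=\mathbb E\frac{\xi^2x_1x_2}{1+\xi^2x_1x_2},$$

where $\xi\sim\xi_1(0)$, $x_1\sim\pi_1$ and $x_2\sim\pi_2$ are independent. Then $\mathcal W(\pi_1,\pi_2)=e(\pi_1,\pi_2)+e(\pi_2,\pi_1)$.

Splitting $1-(1+\sum_i\xi_i^2h_i)^{-1}$ into its $k$ summands gives $1-\langle\mathcal T_k\pi_2\rangle=k\,\Gamma(\mathcal T_{k-1}\pi_2,\pi_2)$. For $k\in\{n,p\}$, the functional

$$\pi_1\mapsto\langle\pi_1\rangle+k\,\Gamma(\pi_1,\pi_2)$$

integrates a nondecreasing, $O(1)$-Lipschitz function. Since $\mathcal W(\mathcal T_k\pi_2,\mathcal T_{k-1}\pi_2)\le\tau/n$, it equals $1+O(\tau/n)$ at $\pi_1=\mathcal T_k\pi_2$.

Let $\chi^+=\hat\chi\vee\chi$ and $\pi^-=\hat\pi\wedge\pi$ in stochastic order. The law $\mathcal T_n\pi^-$ dominates both $\chi$ and $\mathcal T_n\hat\pi$. So (6) gives $e(\chi^+,\mathcal T_n\pi^-)\lesssim\tau\eta_0$. Likewise $e(\mathcal T_p\chi^+,\pi^-)\lesssim\tau\eta_0$. As $\Gamma$ is symmetric,

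$$\langle\chi^+\rangle+n\Gamma(\chi^+,\pi^-)\le1+C\tau\eta_0,\qquad \langle\pi^-\rangle+p\,\Gamma(\chi^+,\pi^-)\ge1-C\tau\eta_0 .$$

Eliminating $\Gamma$ yields $p\langle\chi^+\rangle-n\langle\pi^-\rangle\le p-n+Cn\tau\eta_0$. For the exact solution, the same elimination gives $p\langle\chi\rangle-n\langle\pi\rangle=p-n+O(\tau)$. Subtracting,

$$p\,e(\hat\chi,\chi)+n\,e(\pi,\hat\pi)\lesssim n\tau\eta_0 .$$

Exchanging rows and columns bounds $e(\hat\pi,\pi)$ as well. Therefore $\mathcal W(\hat\pi,\pi)\lesssim\tau\eta_0$.

**Centering.** The matrix $\tilde H_0-\hat H$ has rank at most $3$ and norm at most $1$. Together with (5), this proves the first claim.

Deleting a row $\xi$ changes $\mathrm{Tr}\,\hat H$ by at most $\|\xi\|^2$. Efron–Stein and Lemma A.1(d) give $\frac1n\mathrm{Tr}\,\hat H=\langle\hat\pi\rangle+O_1(\tau\eta_0)$. Finally, the resolvent identity gives

$$|\mathrm{Tr}(H_0-\hat H)|=|\mathrm{Tr}(G_0-\hat G)|\le\|W_01_n\|^2/n=O_1(\tau).\qquad∎$$

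### A.4. Restoring the Signal

Put $d_i=\tilde H_{ii}\in[0,1]$. Let $\Theta$ be the sum, over the two classes, of the $\mathcal W$-distance between $\pi$ and the empirical law of the $d_i$ in that class.

**Lemma A.6.** *We have $\Theta=O_1(\eta_0)$ and $u^\top Hu=\bar h+O_1(\tau\eta_0)$. If deterministic functions $V_\pm$ on $[0,1]$ are bounded by $L$ and $L$-Lipschitz, then, with $h\sim\pi$,*

$$\sum_iV_{y_i}(d_i)(Hu)_i=\sum_iu_i\,\mathbb E[hV_{y_i}(h)]+O_1(L\sqrt n\,\eta_0). \tag{7}$$

*Proof.* **The case $\mu=0$.** The columns of $W_0$ are exchangeable and do not involve $y$. We may therefore permute $y$ at random and apply Lemma A.2 conditionally on $W_0$.

Taking $r_i=\mathbf 1_{d_i\le x}$ shows that the distribution function in each class is, at each $x$, within $O_1(n^{-1/2})$ of the overall one. Lemma A.5 then bounds $\Theta$.

With $T=I-H_0$, we get $u^\top Tu=\frac1n\mathrm{Tr}\,T+O_1(\mathbb E\|T\|_F/n)$. By Lemma A.1,

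$$\mathbb E\|T\|_F^2\le\mathbb E\|W_0W_0^\top\|_F^2\lesssim n^2\tau^2\eta_0^2 .$$

With Lemma A.5, this proves the second claim.

For (7), write $V_{y_i}=V^0+V^1\tilde y_i$, where $V^1=(V_+-V_-)/2$. Multiplied by $\beta\sqrt n$, the left side equals

$$\sum_iV^0(d_i)(\tilde H_0\tilde y)_i+\sum_{i\ne k}V^1(d_i)(\tilde H_0)_{ik}\tilde y_i\tilde y_k+\sum_id_iV^1(d_i)\tilde y_i^2 .$$

By Lemma A.2, this is $\beta^2\sum_id_iV^1(d_i)+O_1(L\sqrt n)$. The main term on the right of (7) is $\beta\sqrt n\,\mathbb E[hV^1(h)]$, so Lemma A.5 concludes.

**General $\mu$.** Let $\Delta=W-W_0$. Its rows are $\mu_j\delta^j$, where $\delta^j$ is the vector $\delta$ built from row $j$ of $B$. Thus $\mathbb E\|\Delta\|_F^2\lesssim\tau\|\mu\|^2\lesssim n\tau\eta_0^2$.

Apply (4) with $(v,v')=(0,u)$. It gives $\|r-r^{(j)}\|\le|W_j^\top r^{(j)}|$, so

$$|(\delta^j)^\top Hu|\le|(\delta^j)^\top r^{(j)}|+\|\delta^j\|\,|W_j^\top r^{(j)}| .$$

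Lemma A.1(a) yields $\mathbb E\|\Delta Hu\|^2\lesssim\tau\eta_0^2$. The same argument applies to $\Delta H_0u$.

The matrix $\Delta\Delta^\top$ does not involve $y$ and is unchanged by permuting the columns of $B$. Hence $\mathbb E[F_0^\top\Delta\Delta^\top F_0]$ is positive semidefinite and commutes with permutations. It is scalar on $1_n^\perp$, so

$$\mathbb E\|\Delta^\top F_0u\|^2\le\mathbb E\|\Delta\|_F^2/(n-1)\lesssim\tau\eta_0^2 .$$

The identity $J^{-1}-J_0^{-1}=J^{-1}(J_0-J)J_0^{-1}$ now gives

$$\|H-H_0\|_F=O_1(\sqrt n\,\eta_0),\qquad \|(H-H_0)u\|\le\|\Delta H_0u\|+\|\Delta^\top F_0u\|=O_1(\eta_0),$$

$$|u^\top(H-H_0)u|\le\|Fu\|\,\|\Delta H_0u\|+\|F_0u\|\,\|\Delta Hu\|=O_1(\tau\eta_0).$$

The last step uses $\mathbb E\|Fu\|^2\le\mathbb E\|Wu\|^2\lesssim\tau$, and its analogue for $F_0$. These three estimates transfer all the claims from $H_0$ to $H$. ∎

### A.5. Proof of Proposition 3.2

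The first assertion is part of Lemma A.6. For the others, take $(v,v')=(m,0)$ or $(0,u)$, so that $f=Gm$ or $f=Fu$. In both cases $\|r\|\lesssim1$, also after deleting rows. Define

$$\Phi_j(\xi;\tilde H,r)=\frac{v_j+\xi^\top r}{1+\xi^\top\tilde H\xi},$$

so that $f_j=\Phi_j(W_j;\tilde H^{(j)},r^{(j)})$.

**Influence of one row.** Let $(\tilde H^\circ,r^\circ)$ be built from a set of rows not containing $l$. Let $(\tilde H^+,r^+)$ be obtained by adding row $l$. If $\xi\sim\xi(\mu_j)$ is independent of these rows, we claim that

$$\mathbb E\big|\Phi_j(\xi;\tilde H^+,r^+)-\Phi_j(\xi;\tilde H^\circ,r^\circ)\big|^2\lesssim\frac\tau n\Big(v_l^2+\frac1n\Big). \tag{8}$$

Put $k=\xi^\top\tilde H^\circ W_l$. By (4) and Cauchy–Schwarz, the reciprocal of the denominator changes by at most

$$\frac{k^2}{(1+\xi^\top\tilde H^\circ\xi)(1+W_l^\top\tilde H^\circ W_l)}\le\min(k^2,|k|).$$

The difference in (8) is thus at most

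$$|k|\big(|v_l|+|W_l^\top r^\circ|+|\xi^\top r^\circ|\big)+|v_j|k^2 .$$

Apply Lemma A.1(a), integrating first over $\xi$ in the first two terms and over $W_l$ in the third. Their second moments are $O(\tau v_l^2/n)$, $O(\tau^2/n^2)$ and $O(\tau^2/n^2)$. By Lemma A.1(b) and (d), that of the last term is $O(\varepsilon\tau/(n\lambda))=O(\tau^2/n^2)$. This proves (8).

**Averaging the fluctuations.** Let $\mathbb E_j$ denote integration over row $j$, and put $e_j=f_j-\mathbb E_jf_j$. Lemma A.1 gives $\mathbb Ee_j^2\lesssim v_j^2\tau/\lambda+\tau/n\lesssim\tau/n$.

For $j\ne l$, both $e_j$ and $e_j^{(l)}$ are centered under $\mathbb E_j$, and $e_j^{(l)}$ does not depend on row $l$. Hence

$$\mathbb Ee_je_l=\mathbb E(e_j-e_j^{(l)})(e_l-e_l^{(j)}).$$

By the arithmetic-geometric mean inequality and (8),

$$\mathbb E\Big(\sum_j\mu_je_j\Big)^2\le\sum_j\mu_j^2\Big(\mathbb Ee_j^2+\sum_{l\ne j}\mathbb E(e_j-e_j^{(l)})^2\Big)\lesssim\frac{\tau\|\mu\|^2}n\lesssim\tau\eta_0^2 .$$

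We have $\mathbb E_jf_j=\mathbb E_\xi\Phi_j(\xi;\tilde H^{(j)},r^{(j)})$ for an independent row $\xi$. By (8) with $l=j$, removing the superscripts costs $O_1(\sqrt{\tau/n}\,(|v_j|+n^{-1/2}))$. By Lemma A.1(c), removing the off-diagonal part of $\tilde H$ costs no more. Multiplying by $|\mu_j|$ and summing, we obtain

$$\mu^\top f=\sum_j\mu_j\,\mathbb E_\xi\frac{v_j+\xi(\mu_j)^\top r}{1+\sum_kd_k\xi_k(\mu_j)^2}+O_1(\sqrt\tau\eta_0). \tag{9}$$

**The terms in $v_j$.** Let $\mathbf h$ be an i.i.d. sample of size $n$ from $\pi$. Suppose a function $\Upsilon$ on $[0,1]^n$ is invariant under permutations within classes, and is $(L/n)$-Lipschitz in each coordinate. Matching order statistics within each class gives

$$|\Upsilon(d)-\mathbb E\Upsilon(\mathbf h)|\lesssim L(\Theta+n^{-1/2}). \tag{10}$$

Use this with $\Upsilon(d)=\mathbb E_\xi(1+\sum_kd_k\xi_k(\mu_j)^2)^{-1}$ and $L\lesssim1$. The terms in $v_j$ in (9) then sum to $\sum_j\mu_jv_jq(\mu_j)+O_1(\sqrt\tau\eta_0)$.

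**The terms in $r$.** Let $(\xi_0,\delta_0)$ be an additional independent coordinate of $(\xi(t),\delta)$, with label $\pm1$. Put $S=\sum_kd_k\xi_k(t)^2$. For $h\in[0,1]$ and $|t|\le K$, define

$$U_\pm(t,h;d)=\mathbb E_\xi\frac{\xi_0}{1+S+h\xi_0^2}=-\mathbb E_\xi\frac{h\xi_0^3}{(1+S)(1+S+h\xi_0^2)} .$$

The last fraction, and its derivatives of order at most two in $(h,S)$, are $O(|\xi_0|^3(1+\xi_0^4))$. After one derivative in $\xi_0$ and at most one in $(h,S)$, it is $O(\xi_0^2(1+\xi_0^4))$.

Moreover, $\partial_t\xi_0=\delta_0$ and $\partial_tS=2\sum_kd_k\xi_k\delta_k$. By (3),

$$\mathbb E|\partial_tS|\lesssim1,\qquad \mathbb E\big[\xi_k^2(1+|\partial_tS|)+|\xi_k\delta_k|\big]\lesssim1/n .$$

The chain rule, the independence of $(\xi_0,\delta_0)$, and (3) give, for both $U=U_\pm$ and $U=\partial_tU_\pm$,

$$|U|+|\partial_hU|+n\max_k|\partial_{d_k}U|\lesssim\varepsilon\lambda^{-3/2}. \tag{11}$$

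Set $V_\pm(h;d)=\sum_j\mu_jU_\pm(\mu_j,h;d)$. In each term, add and subtract $U_\pm(0,h;d)$, which vanishes by symmetry when $\alpha=0$. By (11), $V_\pm$ is bounded by $L$, is $L$-Lipschitz in $h$, and is $(L/n)$-Lipschitz in each $d_k$, where

$$L=C\varepsilon\lambda^{-3/2}\big(\|\mu\|^2+\mathbf 1_{\alpha\ne0}|1_p^\top\mu|\big).$$

The definition of $\eta$ gives

$$L\sqrt n\lesssim\sqrt{\tau/\lambda}\;\eta/\eta_0. \tag{12}$$

The terms in $r$ in (9) sum to $\sum_ir_iV_{y_i}(d_i;d^{[i]})$, where $d^{[i]}$ is $d$ with its $i$th coordinate set to zero.

If $(v,v')=(m,0)$, this sum is at most $\|m\|L\sqrt n$ in absolute value. This is $O(\tau\eta)$, by (12) and $\varepsilon^{1/4}/\sqrt\lambda\lesssim\eta_0$. The estimate for $\mu^\top Gm$ follows.

If $(v,v')=(0,u)$, then $r=Hu$. Put $\bar V_\pm(h)=\mathbb EV_\pm(h;\mathbf h)$. By (10) and then (7), the sum equals

$$\sum_iu_i\,\mathbb E[h\bar V_{y_i}(h)]+O_1(L\sqrt n\,\eta_0).$$

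On the other hand, the definition of $\varphi$ gives

$$\varphi(t)=\sum_iu_i\,\mathbb E\big[h_iU_{y_i}(t,h_i;\mathbf h^{[i]})\big]. \tag{13}$$

The main term above therefore equals $\sum_j\mu_j\varphi(\mu_j)+O(L/\sqrt n)$. By (12), all errors are $O_1(\sqrt\tau\eta)$. ∎

We record one consequence. We have $\varphi(0)=0$, by exchangeability and $\sum_iu_i=0$. So (11) and (13) imply

$$\sum_j|\mu_j\varphi(\mu_j)|\lesssim\sqrt n\,\varepsilon\lambda^{-3/2}\|\mu\|^2\lesssim\sqrt\tau/\lambda. \tag{14}$$

### A.6. Proof of Theorem 3.3 and Corollary 3.4

Put $h_u=u^\top Hu$, $\zeta=m^\top Fu$ and $D=(1+\zeta)^2+h_u\,m^\top Gm>0$. The system $w_0=Yr$, $r+Y^\top w_0=u$ characterizes the vector $w_0$ in (1). Substitution shows that its solution is

$$w_0=\frac{h_uGm+(1+\zeta)Fu}D,\qquad r=\frac{(1+\zeta)Hu-h_uF^\top m}D .$$

Consequently, $R(\theta)=u^\top(I+\theta Y^\top Y)^{-1}u$ satisfies $R(1)=u^\top r=h_u/D$ and $R'(1)=-\|w_0\|^2$.

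**Estimation of the mean.** Since $m=\sqrt{a\tau}\,\mu$, Proposition 3.2 and (14) give

$$\mathbb E|\zeta|\lesssim\tau\sqrt\varepsilon\,(\eta+1/\lambda)\lesssim\tau\eta,\qquad m^\top Gm=\sum_jm_j^2q(\mu_j)+O_1(\tau\eta).$$

The event $\Omega=\{|\zeta|\le1/2\}$ thus has probability $1-O(\tau\eta)$. On $\Omega$ we have $D\ge1/4$, and $\mathbf 1_\Omega(D-\bar D)=O_1(\tau\eta)$. The sum in the definition of $M$ is $O(\sqrt\tau)$ by (14). Proposition 3.2 and (1) now yield

$$\mathbf 1_\Omega(\mu^\top w-M)=O_1(\tau\eta). \tag{15}$$

**Estimation of the variance.** Both $R(1)$ and $\bar R(1)$ lie in $[0,1]$, so the same estimates give $R(1)-\bar R(1)=O_1(\tau\eta)$.

For $\theta\in[1/2,3/2]$, Assumption 3.1 holds for $\gamma/\theta$ with constant $2K$, and $\eta$ is unchanged. Hence $R(\theta)-\bar R(\theta)=O_1(\tau\eta)$ throughout that interval.

For complex $\theta$ with $|\theta-1|<1$, we have $|1-R(\theta)|\le2\|Yu\|^2=O_1(\tau)$. Lemma A.4 gives $|1-\bar R(\theta)|\lesssim\tau$. Apply Lemma A.3 to

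$$\theta\mapsto\tau^{-1}\,\mathbb E\big[\mathrm{sign}(R'(1)-\bar R'(1))\,(R(\theta)-\bar R(\theta))\big].$$

This gives $R'(1)-\bar R'(1)=O_1(\tau\ell(\eta))$, that is,

$$\|w\|^2-\nu=O_1(\tau^2\ell(\eta)). \tag{16}$$

**Conclusion.** The Kolmogorov distance between $\mathcal N(\mu^\top w,\|w\|^2)$ and $\mathcal N(M,\nu)$ is at most $1$. It is also at most

$$C\Big(\frac{|\mu^\top w-M|}{\sqrt\nu}+\Big|\frac{\|w\|^2}\nu-1\Big|\Big).$$

Use this bound on $\Omega$, together with (15), (16) and $\nu\asymp\tau^2$. The theorem follows.

The same distance bounds $|\mathrm{Err}-Q(M/\sqrt\nu)|$. This includes the case $w=0$, where the distance is at least $1/2$. ∎

### A.7. Proof of Theorem 3.5 and Corollary 3.6

The sums in the definitions of $\mathcal T_n$, $\mathcal T_p$ and $q$ have variance $O(\tau/\lambda)$, by (3). Also, $\sum_i\mathbb E\xi_i(t)^2=\tau s(t)$. Put $\bar g=q(0)$. A second order expansion of $1/(1+x)$ gives

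$$q(t)=\frac1{1+\tau\bar hs(t)}+O(\tau/\lambda),\qquad \bar h=\frac1{1+c\tau\bar g}+O(\tau/\lambda).$$

In particular,

$$1-\bar g=\tau\bar g\bar h+O(\tau/\lambda),\qquad 1-\bar h=c\tau\bar g\bar h+O(\tau/\lambda).$$

Without the errors, these equations are solved by $g_*=\kappa/(1+\kappa)$ and $h_*=\gamma/\kappa=1-c/(1+\kappa)$. Subtracting gives

$$\bar h-h_*=c(\bar g-g_*)+O(\tau/\lambda),\qquad (1+\tau\bar h+c\tau g_*)(\bar g-g_*)=O(\tau/\lambda).$$

Therefore $\bar h=h_*+O(\tau/\lambda)$, $q(t)=\kappa/(\kappa+s(t))+O(\tau/\lambda)$, and $\bar D=1+aS_1+O(\tau/\lambda)$. With (14), this gives $M-M_*=O(\tau/\lambda)$.

It also gives $\bar R-R_*=O(\tau/\lambda)$ on $[1/2,3/2]$, where $R_*=h_*/(1+aS_1)$ is evaluated at $\gamma/\theta$. The function $R_*$ is the version of $\bar R$ with deterministic weights in Lemma A.4. Lemma A.3 thus yields $\nu-\beta^2\partial_\gamma R_*=O(\tau^2\ell(1/\lambda))$. Finally,

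$$\partial_\gamma\kappa=\frac{(1+\kappa)^2}{(1+\kappa)^2-c},\qquad \partial_\kappa R_*=\frac{c(1+aS_1)/(1+\kappa)^2+ah_*S_2}{(1+aS_1)^2},$$

and multiplying gives $\beta^2\partial_\gamma R_*=\nu_*$. Here $(1+\kappa)^2>c$ because $h_*>0$. The Gaussian comparison of Section A.6 proves the theorem. When $n\varepsilon\to\infty$, both $\eta$ and $1/\lambda$ tend to zero.

For the corollary, write

$$\frac{\nu_*}{M_*^2}=\frac{S_2}{S_1^2}+\frac c{(1+\kappa)^2-c}\cdot\frac{1/a+S_3}{S_1^2}.$$

Cauchy–Schwarz gives $S_1^2\le\|\mu\|^2S_2$. If $\alpha\bar y=0$, then $s\ge1$, so $S_1\le\|\mu\|^2/(1+\kappa)$. The right side is thus at least $\|\mu\|^{-2}+c/(a\|\mu\|^4)$. It converges to this value as $\gamma\to\infty$. ∎

### A.8. Proof of Proposition 4.1

Put $N=n^2\varepsilon$. Take balanced classes, $\alpha=0$, and $\mu=t1_p$ with $t=N^{-1/4}/30$. As $\gamma\to\infty$, $\mathrm{Err}$ converges in $L^1$ to the error of the weight vector $\tilde Xy$. It therefore suffices to prove the bound for $w=\tilde Xy$.

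Let $k_j\sim\mathrm{Bin}(n,\varepsilon)$ count the entries kept in row $j$, and put $N'=\sum_jk_j$. Given $k$, we have $w_j=tk_j+\sqrt{k_j}\,z_j$ with independent standard Gaussians $z_j$. When $N'>0$, decompose

$$w=xk+w_\perp,\qquad x=t+\frac z{\sqrt{N'}},\qquad z=\frac{\sum_j\sqrt{k_j}\,z_j}{\sqrt{N'}} .$$

Then $1_p^\top w_\perp=0$, and $z\sim\mathcal N(0,1)$ is independent of $(k,w_\perp)$.

We have $\mathbb E\|k\|^2\le N(1+n\varepsilon)\le2N^{3/2}$. The sum $\sum_jk_jz_j^2$ has mean $N$ and variance $O(N^{3/2})$. The vector $zk/\sqrt{N'}$ has squared norm $O(\sqrt N)$ in probability. For large $N$, the following event thus has probability at least $1/2$:

$$N',\ \|w_\perp\|^2\in[N/2,2N],\qquad\|k\|^2\le20N^{3/2}.$$

On this event, for $|z|\le1$, we have $|x|\le2t$ and $\|xk\|\le\|w_\perp\|/2$. The margin $\rho=\mu^\top w/\|w\|=txN'/\|w\|$ is then bounded, and

$$\frac{\partial\rho}{\partial z}=t\sqrt{N'}\;\frac{\|w_\perp\|^2+xk^\top w_\perp}{\|w\|^3}\gtrsim t .$$

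So $Q(\rho)$ decreases at rate $\gtrsim t$ for $z\in[-1,1]$. Its mean distance from any constant is therefore $\gtrsim t$. ∎

### A.9. Proof of Proposition 4.2

Pass to a subsequence along which $\pi\to\pi_\infty$ weakly and $-\bar h'(1)\to\nu_0$. Lemma A.4 with $\mu=0$ bounds $\nu_0$ above and away from zero. Neither these bounds nor the subsequence depend on $t$ or $\varsigma$.

Since $\|m\|\to0$, Lemma A.4 and Cauchy's estimate give $\bar D\to1$ and $\gamma\nu\to\nu_0$. Exchanging the two classes shows that $q$ is even and $\varphi$ is odd.

Put $x_i=(z_i+y_it-\alpha)/\sqrt\lambda$. We have

$$\sqrt n\,\Big(\bar h\sqrt{a/\gamma}\;t\,q(t)+\varphi(t)\Big)=\mathbb E\,\frac{\bar h\,t\,n\varepsilon/\sqrt\lambda+\sum_iy_ih_i\xi_i(t)}{1+\sum_ih_i\xi_i(t)^2}.$$

Up to terms tending to zero in $L^2$, the numerator is $\sum_ib_iy_ih_ix_i$ and the denominator is $1+\sum_ib_ih_ix_i^2$. By Cauchy–Schwarz, the ratio of these is at most $(\sum_ib_i)^{1/2}$ in absolute value. By the Poisson limit theorem, the display converges to

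$$\Psi(t)=\mathbb E\,\frac{\sum_{i\le k}y_ih_ix_i}{1+\sum_{i\le k}h_ix_i^2}.$$

Here $k\sim\mathrm{Poisson}(\Lambda)$, the $y_i$ are uniform signs, $h_i\sim\pi_\infty$, and $\lambda=\gamma\Lambda(1+\alpha^2)$. The variables $k,y_i,h_i,z_i$ are independent.

For the closed form, $aS_1$, $aS_2$ and $aS_3$ tend to zero, while $\sqrt a\,S_1$ converges. Consequently,

$$\frac M{\sqrt\nu}\to\frac{2\varsigma\,t\,\Psi(t)}{\sqrt{\Lambda\nu_0}},\qquad \frac{M_*}{\sqrt{\nu_*}}\to\frac{\varsigma\,C_1t^2}{C_2+t^2}, \tag{17}$$

with $C_1,C_2>0$ independent of $t$ and $\varsigma$.

**Part 1.** Given $k$, the signs and the $h_i$, the expectation over the $z_i$ is a Gaussian convolution of a function bounded by $\sqrt k$. It is entire in $t$ and bounded by $\sqrt k\,e^{k(\mathrm{Im}\,t)^2/2}$. These bounds are summable against the Poisson weights, so $\Psi$ is entire.

The second limit in (17) has poles. The difference of the two limits is thus a nonzero meromorphic function, analytic on $\mathbb R$, and its real zeros form a discrete set. Corollary 3.4 concludes.

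**Part 2.** Let $f(x)=\mathbb E\frac{z+x}{1+(z+x)^2}$ with $z\sim\mathcal N(0,1)$. This function is odd, is positive for $x>0$, and tends to $0$ at infinity. Choose $t>0$ with $f(2t+1)<f(1)$, and put $\alpha=t+1$. Take $\gamma=1/(\Lambda(1+\alpha^2))$, so that $\lambda\to1$.

As $\Lambda\to0$ with $t$ fixed, the terms with $k\ge2$ contribute $O(\Lambda^2)$ to $\Psi(t)$. Also $1-\bar h\le c/\gamma=O(\Lambda)$, so replacing $h_1$ by $1$ in the term $k=1$ costs $O(\Lambda^2)$. These constants depend only on $t$ and the limit of $p/n$. Hence

$$\Psi(t)=\frac\Lambda2\big(f(2t+1)-f(1)\big)+O(\Lambda^2).$$

Fix $\Lambda$ small enough that this is negative and bounded away from zero over all subsequences. The two limits in (17) then have opposite signs, and both are proportional to $\varsigma$. Choose $\varsigma$ large and apply Corollary 3.4. Every subsequence has a further subsequence of the kind considered, so the claim holds for the full sequence. ∎
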